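\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\usepackage{enumitem,amsmath,amssymb,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}_\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vspan}[1]{\mathrm{span}(#1)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf On replacing personal recommendations\\ by a broadcast in social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broadcast gives all members of a social network the same recommendation, so it appears unable to steer them individually. We show that confirmation bias makes this possible. We study the Gaussian influence model of Gr\"unter, Johansson, and Fontan, with $n$ identical agents, a symmetric weight matrix, and social weight $a$. The parameters and the initial state are known exactly. We ask whether, under sufficiently strong bias, a time-varying broadcast can take every non-consensus state exactly to every opinion profile in $[a+\eps,1-\eps]^n$. We prove that it can if and only if the network has no nontrivial equitable partition and $a<1/(2-\lambda)$, where $\lambda$ is the second largest eigenvalue. At or above this threshold, states close to consensus synchronize under every broadcast, however strong the bias. For $a<1/3$, simple nonzero eigenvalues, and almost every initial state, the required bias does not depend on the network or its size. If in addition the eigenvalues are well separated and bounded away from zero, then $O(n)$ rounds suffice with high probability from a random initial state, which is the optimal order.
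\end{abstract}

\section{Introduction}\label{sec:intro}

The influence of recommendation algorithms is commonly attributed to personalization. A platform that chooses a separate message for each user can move each user separately, whereas a public message is expected to move only the community as a whole. This distinction matters both for designing recommendations and for limiting their power. It raises a basic question: which outcomes actually require personal recommendations?

Opinion dynamics allows this question to be made precise. Recommendations have been studied in closed loop with a single user \cite{rossi}, as an input to a social network \cite{sprenger}, and as information broadcast to selected individuals \cite{raineri}. Gr\"unter, Johansson, and Fontan \cite{source} model how recommendations are processed. They combine DeGroot averaging \cite{degroot} with a Gaussian influence function \cite{deffuant} that represents \emph{confirmation bias} \cite{nickerson}. They show that a constant broadcast can leave the agents at an undesired consensus, while a greedy personal policy always drives them to the target consensus. Time-varying broadcasts and individual targets are not treated there.

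Linear control theory suggests that a broadcast cannot reach individual targets. In a linear consensus network, a common additive input moves only the average. With inputs at selected agents, equitable partitions obstruct controllability, but their absence does not guarantee it \cite{rahmani,aguilar}. Even when a single input controls a symmetric network, the worst-case energy is exponential in its size if the spectrum stays in a fixed compact subset of $(-1,1)$ \cite{pasqualetti}; see \cite{zhao} for related limits with bilinear inputs. The closest positive results are of two kinds. Ensembles of points, and systems with symmetry, are controllable as far as their symmetry permits by \emph{generic} vector fields that can be followed in both time directions \cite{agrachev1,agrachev2}. Bilinear systems $x(t+1)=(I+u(t)B)x(t)$ with real, simple, nonzero eigenvalues are controllable outside a null set when the input is unconstrained \cite{tie}. Neither applies to the model of \cite{source}, which has a fixed nonlinearity, noninvertible dynamics, and one bounded input.

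We determine when a broadcast can prescribe the opinion of every agent in this model, within the range that one round of personal recommendations covers from a consensus. Throughout, the agents are identical, the weights are symmetric, and the system and its initial state are known. First, we show that there is a threshold $a^\ast$ on the social weight, independent of the bias, at or above which no broadcast can move the agents away from a near consensus (Theorem~\ref{thm:lock}). Second, we prove that this effect and equitable partitions are the only obstructions. In their absence, and under sufficiently strong bias, every target in the range is reachable from every non-consensus state (Theorem~\ref{thm:main}). Third, on large networks without nontrivial equitable partitions, we obtain these targets for any social weight from almost every state with positive mean, with a bias that depends on that state (Theorem~\ref{thm:large}). Finally, for moderate social weights and simple nonzero eigenvalues, we show that one fixed bias works for networks of all sizes and almost all initial states, and we bound the number of rounds (Theorem~\ref{thm:time}). For well-separated spectra bounded away from zero, the bound is linear in the number of agents, which is optimal.

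The proofs use several known ideas. Theorem~\ref{thm:lock} relies on the modal decomposition behind master stability functions \cite{pecora}. Enlarging a small reachable set by instability goes back to the targeting of chaotic systems \cite{shinbrot}, and composing folds is familiar from deep networks \cite{telgarsky}. The proof of Theorem~\ref{thm:time} borrows from \cite{tie} the idea of multiplying commuting factors to obtain a multiple of the identity, and combines it with Koenigs' linearization argument \cite{milnor}.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:broadcast} establishes the threshold, and Section~\ref{sec:time} treats the number of rounds. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\textit{Notation:} The all-ones vector is $\1$, the mean of $x\in\R^n$ is $\bar x$, and $P=I-\frac1n\1\1^\top$. A vector is a \emph{consensus} if $Px=0$. Norms are Euclidean, and scalar functions, including powers, act on vectors entrywise. The Poincar\'e--Miranda theorem \cite{kulpa} is used in the following form. Let $f$ be a continuous map from a cube in $\R^n$ to $\R^n$. If, for each $i$, $f_i\le p$ on one of the two faces normal to the $i$th axis and $f_i\ge q$ on the other, then the image of $f$ contains $[p,q]^n$.

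\section{Model and Problem Formulation}\label{sec:model}

We consider the model of \cite{source} with $n\ge2$ agents who all receive the same recommendation $u(t)\in[-1,1]$:
\begin{align}
x(t+1)&=F_{u(t)}(x(t)),\label{eq:model}\\
F_u(x)&=aWx+b\,\psi(x,u),\quad \psi(\xi,u)=ue^{-\alpha(u-\xi)^2}.\nonumber
\end{align}
Here $x(t)\in[-1,1]^n$ collects the opinions, $a\in(0,1)$ is the social weight, and $b=1-a$. The common sensitivity $\alpha>0$ measures the strength of the confirmation bias. We write $\psi_x,\psi_u$ for the partial derivatives of $\psi$.

\begin{assumption}\label{ass:W}
The matrix $W=[w_{ij}]$ is symmetric and row-stochastic, with eigenvalues $-1<\lambda_1\le\dots\le\lambda_{n-1}<\lambda_n=1$.
\end{assumption}

This assumption is in force throughout. The consensus space is invariant, and at $\xi\1$ the Jacobian of $F_u$ is $aW+dI$. We call $d=b\psi_x(\xi,u)$ the \emph{slope} of that round.

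A partition of the agents is \emph{equitable} if $WV\subseteq V$, where $V$ is the space of vectors that are constant on its cells. Equivalently, any two agents in the same cell assign the same total weight to each cell. We call $W$ \emph{prime} if its only equitable partitions are the trivial ones, with one cell or with $n$ cells.

\begin{remark}
On any connected graph, almost every choice of edge weights gives a prime $W$, with the self-weights determined by $W\1=\1$. Indeed, a nontrivial partition has a cell containing agents $i\ne j$ such that $i$ has a neighbor $k$ in another cell $C$. The equation $\sum_{l\in C}w_{il}=\sum_{l\in C}w_{jl}$ involves $w_{ik}$ on one side only.
\end{remark}

Let $\Reach(x)$ be the set of states reachable from $x$ under \eqref{eq:model} in finitely many rounds, including $x$ itself. From a consensus $v\1$ with $v>0$, one round of \emph{personal} recommendations $u_i\in[0,v]$ produces exactly the cube $[av,v]^n$. Our target set is the union of these cubes, reduced by a margin $\eps>0$:
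\[
\Y=\{y:\ a\max_i y_i+\eps\le\min_i y_i,\ \max_i y_i\le1-\eps\}.
\]
It contains $[a+\eps,1-\eps]^n$. Define also
\[
\K_{v,\eps}=[av+\eps,v-\eps]^n,\qquad v\in(0,1).
\]
A point $y\in\Y$ lies in $\K_{v,\eps/4}$ whenever $v-\max_iy_i\in[\eps/4,\eps/2]$. Hence $\Y$ is covered by at most $4/\eps$ such cubes, and it will suffice to reach $\K_{v,\eps}$ for fixed $v$ and $\eps$.

We ask: (i) for which $W$ and $a$ does $\Y\subseteq\Reach(x)$ hold for every non-consensus $x$ once $\alpha$ is large; (ii) what remains possible for other values of $a$; and (iii) how do the required sensitivity and the number of rounds depend on $n$?

\begin{remark}
The side $1-a$ cannot be increased for all prime networks. Every value $\psi(\xi,u)$ lies between $0$ and $u$, so after any broadcast $x_i-x_j\le b+a\sum_k|w_{ik}-w_{jk}|$. The last term is arbitrarily small for $W$ close to $\frac1n\1\1^\top$. Negative targets are covered by the symmetry $(x,u)\mapsto(-x,-u)$.
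\end{remark}

\section{Time-varying broadcast recommendations}\label{sec:broadcast}

The answer to question (i) is governed by
\begin{equation}
a^\ast=\frac{1}{2-\lambda_{n-1}}.\label{eq:threshold}
\end{equation}
We first treat $a\ge a^\ast$ (Section~\ref{sec:lock}). We then show that a disagreement of order $1/\alpha$ is enough to reach all targets (Section~\ref{sec:fold}), and determine when such a disagreement can be created (Section~\ref{sec:threshold}).

\subsection{Locking of consensus}\label{sec:lock}

A single round can multiply a small disagreement by a factor of order $\sqrt\alpha$. However, such a round also moves the common opinion towards zero. The next theorem follows by balancing these two effects.

\begin{theorem}[Locking]\label{thm:lock}
Let $a\ge a^\ast$ and $\alpha>0$. There are $\delta,C>0$ and $\vartheta\in(0,1)$ such that, if $\|Px(0)\|\le\delta$, then under every broadcast
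\[
\|Px(t)\|\le C\vartheta^t\|Px(0)\|\quad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
Let $\xi,u\in[-1,1]$ and $\xi_+=a\xi+b\psi$, where $\psi=\psi(\xi,u)$. For $j<n$, the assumption gives $|a\lambda_j+b|\le a$. Using Lemma~\ref{lem:identity} in the Appendix, and then $\xi_+^2\le a\xi^2+b\psi^2$, we obtain
\begin{align*}
|a\lambda_j+b\psi_x|&\le a+b|\psi_x-1|\le a+\tfrac b2\big(1+(\psi_x-1)^2\big)\\
&\le1+b\alpha(\xi^2-\psi^2)\le1+\alpha(\xi^2-\xi_+^2).
\end{align*}
The resulting inequality is strict. For $u\ne\xi$ this follows from Lemma~\ref{lem:identity}, and for $u=\xi$ it reads $a|\lambda_j|<1$. By compactness, there is $\eta>0$ such that
\[
|a\lambda_j+b\psi_x|\le\exp\big(-\eta+\alpha(\xi^2-\xi_+^2)\big).
\]
The exponents telescope along a consensus trajectory. Thus any product of $T$ consecutive Jacobians has norm at most $e^{\alpha-\eta T}$ on $\1^\perp$. Fix $T$ so that this is at most $1/4$. Taylor expansion at $\bar x(0)\1$ gives
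\[
\|Px(T)\|\le\tfrac14\|Px(0)\|+C'\|Px(0)\|^2,
\]
with $C'$ independent of $x(0)$ and of the inputs. For $\delta=1/(4C')$, the disagreement is therefore at least halved every $T$ rounds. In the intermediate rounds it grows by at most a fixed Lipschitz constant.
\end{proof}

\subsection{Folding and amplification}\label{sec:fold}

For $v\in(0,1)$, define the \emph{coordinates at level $v$} by
\[
x=v(\1-\beta X),\quad u=v(1-\beta U),\quad \beta=\frac1{\alpha v^2}.
\]
In these coordinates, \eqref{eq:model} becomes
\begin{align}
X(t+1)&=aWX(t)+b\,q_\beta(X(t),U(t)),\label{eq:scaled}\\
q_\beta(X,U)&=\beta^{-1}\big(1-(1-\beta U)e^{-\beta(X-U)^2}\big).\nonumber
\end{align}
The function $q$ extends analytically to $\beta=0$, where
\[
q_0(X,U)=U+(X-U)^2.
\]
For fixed $v$, any bounded set of inputs $U$ is admissible when $\alpha$ is large. We call \eqref{eq:scaled} with $\beta=0$ and $U\in\R$ the \emph{limit system}. It is controllable up to the mean.

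\begin{lemma}[Folding]\label{lem:fold}
Let $W$ be prime, $PX(0)\ne0$, and $X'\perp\1$. In the limit system, there is a finite input sequence such that $PX(T)=X'$ and the derivative of $PX(T)$ with respect to the inputs has rank $n-1$.
\end{lemma}
\begin{proof}
Set $Z=bPX$ and use $\theta=b(U-\bar X)$ as the input, so that
\begin{equation}
Z(t+1)=aWZ(t)+P(Z(t)-\theta_t\1)^2.\label{eq:Z}
\end{equation}
By the chain rule, it suffices to prove the rank statement for the inputs $\theta_t$. After some initial rounds, we may assume that $Z(0)$ has the largest number $k\ge2$ of distinct entries among all reachable states. Let $V$ be the space of vectors that are constant on its level sets.

\emph{Step 1: Removing the coupling.} For $L>1$, put $L_t=L^{2^t}$. Choose $\theta_0=-L/2$ and $\theta_{t+1}=L_t\tau_t$, and write $Z(t+1)=L_tY(t)$. Then
\begin{align*}
Y(0)&=Z(0)+L^{-1}\big(aWZ(0)+PZ(0)^2\big),\\
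Y(t+1)&=P(Y(t)-\tau_t\1)^2+aL_t^{-1}WY(t).
\end{align*}
Hence $\Gamma_L:(\tau_0,\dots,\tau_{k-2})\mapsto Y(k-1)$ is polynomial in $\tau$ and $1/L$. Its limit $\Gamma_\infty$ takes values in $PV$.

\emph{Step 2: Merging the agents.} We show that $\Gamma_\infty$ has a zero at which its derivative is onto $PV$. For $L=\infty$, let $\tau_t$ be the midpoint of the two largest distinct values of $Y(t)$. Squaring merges these two values and keeps all others distinct. Thus $Y(k-1)=0$.

Let $V_t\subseteq V$ be the space of vectors that are constant on the level sets of $Y(t)$. The matrix $D_t=2\,\mathrm{diag}(Y(t)-\tau_t\1)$ is invertible and preserves both $V$ and $V_t$. Since $D_t\1$ has opposite nonzero values on the two merged cells,
\[
V_t=V_{t+1}+\vspan{D_t\1}.
\]
Let $\T_t\subseteq V$ be spanned by $\1$ and the derivatives of $Y(t)$ with respect to $\tau_0,\dots,\tau_{t-1}$. Then $\T_{t+1}=D_t\T_t+\vspan{\1}$. We have $\T_0+V_0=V$, and $\T_t+V_t=V$ implies
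\[
V=D_t\T_t+V_t\subseteq\T_{t+1}+V_{t+1}.
\]
As $V_{k-1}=\vspan{\1}$, induction gives $\T_{k-1}=V$, as required.

\emph{Step 3: The partition is equitable.} In \eqref{eq:Z}, all but finitely many $\theta_t$ keep distinct entries distinct. By maximality of $k$ and continuity, every state reachable from $Z(0)$ therefore lies in $V$. Equation \eqref{eq:Z} then gives $WZ\in V$ for each such state $Z$. Rescaling and letting $L\to\infty$, we get $W\Gamma_\infty(\tau)\in V$ for all $\tau$. By Step~2, the image of $\Gamma_\infty$ spans $PV$. Hence $WV\subseteq V$, and $k=n$ because $W$ is prime.

By the implicit function theorem, for all large $L$ the map $\Gamma_L$ attains every point of a fixed ball about $0$ in $\1^\perp$ with a derivative of rank $n-1$. Since $Z(n)=L_{n-1}\Gamma_L(\tau)$, the point $bX'$ is attained in this way when $L$ is large.
\end{proof}

The next lemma enlarges a small cube to the whole target. Its constants do not involve the network.

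\begin{lemma}[Amplification]\label{lem:amp}
Fix $a$, $v\in(0,1)$, and $\eps,M>0$. There is $\alpha_0$, independent of $n$ and $W$, with the following property. If $\alpha\ge\alpha_0$, $|l-v|\le M/\alpha$, and $h=1/(M\alpha)$, then every point of $\K_{v,\eps}$ is reachable from some point of $[l,l+h]^n$ in $O(\log\alpha)$ rounds.
\end{lemma}
\begin{proof}
On any cube $[l,l+h]^n$, the entries of $Wx$ lie in $[l,l+h]$. By the Poincar\'e--Miranda theorem, its image under $F_u$ contains
\begin{equation}
[\,a(l+h)+b\psi(l+h,u),\ al+b\psi(l,u)\,]^n.\label{eq:cover}
\end{equation}
Put $K=12/(bv)$ and $h_\ast=\min\{1/(2K),\eps/8\}$, and choose $u=l-K/\alpha$. If $h\le h_\ast$, $u\in[v/2,1]$, and $\alpha$ is large, then
\[
\psi(l,u)-\psi(l+h,u)\ge ue^{-K^2/\alpha}(1-e^{-2Kh})\ge3h/b.
\]
So the cube \eqref{eq:cover} has side at least $2h$, and its upper endpoint lies in $[l-(K+K^2)/\alpha,\,l]$. Keep its uppermost subcube of side $\min\{2h,h_\ast\}$ and repeat.

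After $O(\log\alpha)$ rounds the side is $h_\ast$, and $l$ has decreased by at most $3h_\ast+O(\alpha^{-1}\log\alpha)$. Since $3h_\ast\le v/8$, the condition $u\in[v/2,1]$ holds throughout for large $\alpha$. Finally, apply \eqref{eq:cover} with $u=l$. This gives $[a(l+h_\ast)+ble^{-\alpha h_\ast^2},\,l]^n$, which contains $\K_{v,\eps}$ for large $\alpha$.
\end{proof}

\begin{lemma}[Small Disagreement Suffices]\label{lem:seed}
Let $W$ be prime, $v\in(0,1)$, $\eps>0$, and let $S\subset\R^n$ be a compact set of non-consensus vectors. For all large $\alpha$, we have $\K_{v,\eps}\subseteq\Reach(x)$ for every $x$ whose coordinates at level $v$ lie in $S$.
\end{lemma}
\begin{proof}
Fix $X\in S$. Lemma~\ref{lem:fold} with $X'=0$ steers the limit system to some $s\1$. Append the input $U=s-1/b$. This round has the invertible Jacobian $aW+2I$, which preserves $\vspan{\1}$, and its input derivative is $(b-2)\1\ne0$. The endpoint is therefore a consensus, and its derivative with respect to all inputs has rank $n$.

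By the implicit function theorem, a fixed cube centered at this endpoint is reachable with bounded inputs, from all states near $X$ and for all small $\beta$. Finitely many such neighborhoods cover $S$. In the original coordinates, each of the resulting cubes contains a cube as in Lemma~\ref{lem:amp}, with $M$ independent of $\alpha$. That lemma completes the proof.
\end{proof}

\subsection{The reachability threshold}\label{sec:threshold}

We can now answer question (i).

\begin{theorem}[Sharp Threshold]\label{thm:main}
Let $0<\eps<(1-a)/2$.
\begin{enumerate}[label=(\roman*)]
\item If $W$ is prime and $a<a^\ast$, there is $\alpha_0=\alpha_0(W,a,\eps)$ such that $\Y\subseteq\Reach(x)$ for every $\alpha\ge\alpha_0$ and every non-consensus $x\in[-1,1]^n$.
\item Otherwise, for every $\alpha>0$ there is a non-consensus $x\in[-1,1]^n$ with $[a+\eps,1-\eps]^n\not\subseteq\Reach(x)$.
\end{enumerate}
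\end{theorem}
\begin{proof}
(i) Fix $v\in(0,1)$ and use the coordinates at level $v$. In the limit system, $X=0$ is fixed by $U=-1$. The Jacobian there is $aW+2bI$ and the input derivative is $-b\1$. The implicit function theorem gives a smooth feedback $U(X,\beta)$, defined near $(0,0)$, for which the next state has mean zero. The closed-loop map $\Phi_\beta$ takes values in $\1^\perp$, and
\[
D\Phi_0(0)=A:=P(aW+2bI).
\]
The matrix $A$ is symmetric. The condition $a<a^\ast$ says precisely that its eigenvalue $a\lambda_{n-1}+2b$ exceeds $1$.

Let $\sigma>1$ be the spectral radius of $A$. Let $P_+$ be the spectral projection for the eigenvalues of modulus $\sigma$, put $P_-=I-P_+$, and let $\sigma'=\|AP_-\|<\sigma$. Choose $\eta>0$ with $\sigma-2\eta>\max\{1,\sigma'+2\eta\}$. There is $\rho>0$ such that $\|D\Phi_\beta-A\|\le\eta$ on the ball $B=\{\|X\|\le\rho\}$ for all small $\beta$.

Suppose that two points of $B$ differ by $z$, with $\|P_-z\|\le\|P_+z\|$. The difference $z'$ of their images satisfies
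\[
\|P_+z'\|\ge(\sigma-2\eta)\|P_+z\|,\quad
\|P_-z'\|\le(\sigma'+2\eta)\|P_+z\|.
\]
So the condition on $z$ is preserved, and $\|P_+z\|$ grows geometrically. If $z\ne0$, one of the two orbits must leave $B$.

By Lemma~\ref{lem:access} in the Appendix, $\Reach(x)$ contains an open subset of $B$, and hence such a pair of points. At its first exit from $B$, the corresponding orbit lies in
\[
S=\{X\perp\1:\ \rho\le\|X\|\le M\},
\]
where $M$ bounds $\|\Phi_\beta\|$ on $B$ for all small $\beta$. The set $S$ depends on neither $x$ nor $\alpha$, so Lemma~\ref{lem:seed} gives the claim.

(ii) If $W$ is not prime, the space $V$ of a nontrivial equitable partition is invariant under every $F_u$. It contains non-consensus states and has empty interior. If $a\ge a^\ast$, take $x$ with $\|Px\|>0$ sufficiently small and apply Theorem~\ref{thm:lock}.
\end{proof}

Theorem~\ref{thm:lock} concerns initial states that are close to consensus on a scale depending on $\alpha$. On large networks, a given initial disagreement can be preserved for any social weight. This addresses question (ii).

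\begin{theorem}[Large Networks]\label{thm:large}
Let $W$ be prime, $n(1-a)^3>1$, and $\eps>0$. Let $x\in[-1,1]^n$ satisfy $\bar x>0$ and $PWx\ne0$. Then $\Y\subseteq\Reach(x)$ for all $\alpha\ge\alpha_0(W,a,\eps,x)$.
\end{theorem}
\begin{proof}
\emph{Step 1: A moving disagreement.} Choose $r\in(0,b/2)$ with $n(b-2r)^3>1$. The matrix $A=(1-2r)I-aW$ is positive definite. Maximize $\sum_iy_i^3$ subject to $y^\top Ay=1$. A multiple of a coordinate vector gives a value of at least $1$, while a consensus gives at most $(n(b-2r)^3)^{-1/2}<1$. So a maximizer is not a consensus. By the Lagrange condition, a positive multiple $y$ of it satisfies $y^2=Ay$.

Substitution shows that, in the limit system, $U=0$ maps $\hat X=(r\1+y)/b$ to $\hat X-c\1$, where $c=r(b-r)/b>0$. The limit system commutes with a common translation of $X$ and $U$. Hence the mean of $X$ can be lowered indefinitely while $PX$ stays equal to $X^\circ:=P\hat X\ne0$.

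\emph{Step 2: Entering the limit regime.} A state with mean $v>0$ has coordinates $X=-\alpha vPx$ at its own level $v$. Apply $u=0$ repeatedly, so that $x(t)=(aW)^tx$ has mean $v_t=a^t\bar x$. Let $s_t=\alpha v_t\|Px(t)\|$. Then $s_t\to0$, and for $t\ge1$ we have $s_{t+1}\ge c_0s_t>0$, where $c_0=a^2\min\{|\lambda_j|:\lambda_j\ne0\}$.

For large $\alpha$ we have $s_1>1$. Stop at the first $t\ge2$ with $s_t\le1$, so that $s_t\in[c_0,1]$. As $\alpha\to\infty$, this time tends to infinity. Therefore $v_t\to0$ and, by Assumption~\ref{ass:W},
\[
\beta=\frac{1}{\alpha v_t^2}=\frac{\|Px(t)\|}{v_ts_t}\to0.
\]

\emph{Step 3: Raising the level.} Fix $v^\ast\in(0,1)$. Let $S\subset\1^\perp\setminus\{0\}$ be a compact shell that contains all vectors of $\1^\perp$ with norm in $[c_0,1]$ and has $X^\circ$ in its relative interior. By Lemma~\ref{lem:fold} and Step~1, the limit system can steer each $X\in S$ to $X^\circ-s\1$ for some $s\ge2$.

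By continuity and compactness, there are $M,\beta_0>0$ with the following property. For $\beta\le\beta_0$, each $X\in S$ can be steered under \eqref{eq:scaled}, with $|U|\le M$, to some $X'$ satisfying
\[
-M\le\bar X'\le-1,\qquad(1-\beta\bar X')PX'\in S.
\]
Decrease $\beta_0$ so that $1+M\beta_0\le\min\{2,1/v^\ast\}$. The inputs are then admissible at every level $v\le v^\ast$. The new state has mean $v'=v(1-\beta\bar X')\ge v+1/\alpha$, and its coordinates at level $v'$ are $(v'/v)PX'\in S$. Since $\beta$ decreases as the level rises, the procedure can be repeated.

Start from the state of Step~2 and stop when the mean first exceeds $v^\ast$. The overshoot is at most $2M/(\alpha v^\ast)$. Hence the coordinates at level $v^\ast$ lie in a compact set of non-consensus vectors that does not depend on $\alpha$. Lemma~\ref{lem:seed} gives $\K_{v^\ast,\eps}\subseteq\Reach(x)$.
\end{proof}

These results have a simple interpretation. Under confirmation bias, the effect of a message depends on the opinion of its recipient, so opinions can serve as addresses. The condition $a<a^\ast$ is equivalent to $a(1-\lambda_{n-1})<1-a$. It says that the network removes its slowest disagreement at a rate below the weight of the recommendation. A broadcast can then magnify arbitrarily small differences until they become usable. Otherwise, sufficiently small differences can never be recovered.

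\section{Number of broadcast rounds}\label{sec:time}

The sensitivity in Theorem~\ref{thm:main} depends on the network, and the proof gives no time bound. We now address question (iii) by a different construction. From any initial state, the profiles reachable in fewer than $n$ rounds form a null set, since they are smooth images of cubes of dimension less than $n$. Almost every target therefore needs at least $n$ rounds.

For $W$ with simple nonzero eigenvalues, define
\begin{gather*}
\Delta=\min\Big\{1,\ \min_j\prod_{k\ne j}|\lambda_j-\lambda_k|\Big\},\\
\Lambda=n+\log\frac1\Delta,\qquad \ell=1+\log\frac1{\min_j|\lambda_j|}.
\end{gather*}

\begin{theorem}[Size-Independent Bias]\label{thm:time}
Fix $\omega\in[0,1)$, $a<1/(3-2\omega)$, and $\eps>0$. For every $\alpha\ge\alpha_0(a,\omega,\eps)$, there is $C=C(a,\omega,\eps,\alpha)$ with the following property. Let $W$ be of any size, with $w_{ii}\ge\omega$ for all $i$ and with simple nonzero eigenvalues. Let $x(0)$ be uniformly distributed on $[-1,1]^n$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, every $y\in\Y$ is reachable from $x(0)$ in at most
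\begin{equation}
C\big(\ell\Lambda+\log(1/\eta)\big)\label{eq:time}
\end{equation}
rounds. In particular, $\Y\subseteq\Reach(x)$ for almost every $x$.
\end{theorem}
\begin{proof}
Fix $v\in(0,1)$ and use the coordinates at level $v$. All smallness conditions on $\beta$ depend only on $a,\omega,v,\eps$. Other constants may also depend on $\alpha$, but never on $n$ or $W$. Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $W$. The number $a(1-2\omega)$ is at most $a$ and less than $1-2a$, so it is less than their average $b/2$. By Gershgorin's theorem,
\begin{equation}
-a\le-a\lambda_j\le a(1-2\omega)<b/2.\label{eq:range}
\end{equation}

\emph{Step 1: Loops with a prescribed slope.} At a consensus of the limit system, a round with offset $r=X-U$ changes $X$ by $b(r^2-r)$ and has slope $2br$. Given $d\in[-1,b/2]$, start at $X=0$ with the offset $r_0=d/(2b)$. Then use the offset $1/2$ for $p=\lceil3/b^2\rceil$ rounds. Finish with the offset $r\ge1$ that solves
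\[
r^2-r=p/4-(r_0^2-r_0)\ge0.
\]
This sequence returns to $0$. The first slope has nonzero derivative in the first input, and the last root is simple. For small $\beta$, the implicit function theorem lets us adjust the first and last inputs, uniformly in $d$. We obtain a \emph{loop} for \eqref{eq:scaled}: a sequence of $p+2$ bounded inputs, continuous in $d$, that fixes $0$, with first slope $d$ and all other slopes at least $3b/4$.

\emph{Step 2: Assigning the eigenvalues.} The number $\gamma=2^{-n}\Delta$ is at most every eigenvalue gap. Put $\kappa=\min\{a/2,\,b,\,b/2-a(1-2\omega)\}$. For $s\in[-1,1]^n$, let $G_s$ be the composition of the $n$ loops with first slopes
\[
d_k=-a\lambda_k+\kappa\gamma s_k,\qquad k=1,\dots,n.
\]
These slopes lie in $[-1,b/2]$ by \eqref{eq:range}. Then $G_s(0)=0$ and
\[
DG_s(0)\phi_j=s_jm_j(s)\phi_j,
\]
with $m_j$ continuous. Indeed, the first round of loop $j$ contributes the factor $\kappa\gamma s_j$. The first round of loop $k\ne j$ contributes a factor of modulus at least $\frac a2|\lambda_j-\lambda_k|$, and every other round contributes at least $b/4$. Hence $|m_j|\ge e^{-O(n)}\Delta^2$.

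Each round has first and second derivatives bounded on $\R^n$ independently of $n$, because $\|W\|=1$ and the nonlinearity acts entrywise. So $\|D^2G_s\|\le e^{O(n)}$. We can therefore fix $\mu=e^{-C_1\Lambda}<1/4$, with a constant $C_1\ge1$, such that
\[
|m_j(s)|\ge\mu,\qquad\|D^2G_s\|\le1/\mu.
\]
By Brouwer's theorem, $s\mapsto(\mu/m_j(s))_j$ has a fixed point in $[-1,1]^n$. The corresponding map $G$ satisfies $DG(0)=\mu I$. For $\|X\|\le\mu^2$, we have $\|\mu^{-1}DG(X)-I\|\le\|X\|/\mu^2$ and $\|G(X)\|\le\|X\|/2$. The chain rule then gives, for all $m$,
\begin{equation}
\|\mu^{-m}DG^m(X)-I\|\le e^{2\|X\|/\mu^2}-1.\label{eq:koenigs}
\end{equation}

\emph{Step 3: Approaching consensus without losing a mode.} Let $H$ be the map defined by the inputs of Lemma~\ref{lem:ramp} in the Appendix, followed by the change to coordinates at level $v$. Then $H(0)=0$. All slopes along this trajectory are at least $be^{-1/2}>3b/5$. By \eqref{eq:range}, the vectors $\phi_j$ are eigenvectors of $DH(0)$ with eigenvalues of modulus at least $2c$, for a constant $c>0$.

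Put $\Theta_m=\mu^{-m}G^m\circ H$. By \eqref{eq:koenigs}, there is a constant $c'>0$ such that, for $\|x\|\le c'\mu^2$ and all $m$,
\[
\|D\Theta_m(x)-DH(0)\|\le c,\qquad\|\Theta_m(x)\|\le1.
\]
Choose $N=O(\Lambda)$ with $a^N\sqrt n\le c'\mu^2$. Then $N$ rounds with $u=0$ map $[-1,1]^n$ into this ball. Define
\[
\theta_j=\phi_j^\top\Theta_m\big((aW)^Nx(0)\big).
\]
As a function of $x(0)$, the derivative of $\theta_j$ in the direction $\phi_j$ has constant sign and modulus at least $g=c(a\min_k|\lambda_k|)^N$.

Set $\sigma=\min\{1,\eta gn^{-3/2}\}$, and let $m\ge2$ be the least integer with $\mu^{m-2}\le\sigma$. Each line parallel to $\phi_j$ meets $\{x(0):|\theta_j|<\sigma\}$ in length at most $2\sigma/g$. The projection of $[-1,1]^n$ along $\phi_j$ has volume at most $2^{n-1}\sqrt n$. So $|\theta_j|<\sigma$ has probability at most $\eta/n$. With probability at least $1-\eta$, we have $|\theta_j|\ge\sigma$ for all $j$, which we now assume.

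\emph{Step 4: Covering a ball.} The state $X=\mu^m\sum_j\theta_j\phi_j$ is reachable from $x(0)$, and $\|X\|\le\mu^m$. Taylor's formula gives
\[
G_s(X)=\mu^m\sum_js_jm_j(s)\theta_j\phi_j+R(s),
\]
where $R$ is continuous and $\|R(s)\|\le\mu^{2m-1}/2\le\mu^{m+1}\sigma/2$. For $\|Y\|\le\mu^{m+1}\sigma/2$, the map
\[
s\mapsto\left(\frac{\phi_j^\top(Y-R(s))}{\mu^m\theta_jm_j(s)}\right)_{j=1,\dots,n}
\]
sends $[-1,1]^n$ into itself. At a fixed point, $G_s(X)=Y$.

By minimality of $m$, the reachable ball has radius at least $\mu^4\sigma^2/2$. Since $\log(1/\mu)\ge n$, the number of rounds used so far is $N+O(nm)=O(\Lambda+\log(1/\sigma))$.

\emph{Step 5: Expansion.} For small $\beta$, there is $U_\ast$ near $-1$ with $q_\beta(0,U_\ast)=0$. The assumption on $a$ is equivalent to $2b+a(2\omega-1)>1$. Hence there are $h_0>0$ and $\nu>1$, depending only on $a$ and $\omega$, such that for small $\beta$
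\[
b\,\partial_Xq_\beta(X,U_\ast)+a(2\omega-1)\ge\nu\quad\text{for }|X|\le h_0.
\]
Let $h\le h_0$. On the face $X_i=h$ of $[-h,h]^n$, we have $(WX)_i\ge(2\omega-1)h$. Under $U_\ast$, the $i$th entry of the next state is therefore at least $\nu h$. On the opposite face it is at most $-\nu h$. By the Poincar\'e--Miranda theorem, the image contains $[-\nu h,\nu h]^n$.

Starting from a cube inscribed in the ball of Step~4, we cover $[-h_0,h_0]^n$ in $O(\Lambda+\log(1/\sigma))$ more rounds. Lemma~\ref{lem:amp}, with $M$ depending only on $h_0$ and $v$, then gives $\K_{v,\eps}$. Finally, $\log(1/\sigma)=O(\ell\Lambda+\log(1/\eta))$. A union bound over the finitely many levels $v$ needed for $\Y$ proves \eqref{eq:time}.
\end{proof}

\begin{remark}
The choice $\omega=0$ allows every $a<1/3$. For each $\omega$, the bound $1/(3-2\omega)$ cannot be increased. Indeed, two agents with self-weights close to $\omega$ have $a^\ast$ close to this value, and Theorem~\ref{thm:lock} then applies on a set of positive measure.
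\end{remark}

Suppose that the eigenvalues are bounded away from zero and have gaps of at least $c/n$. Then $\prod_{k\ne j}|\lambda_j-\lambda_k|\ge(c/n)^{n-1}(j-1)!\,(n-j)!\ge e^{-O(n)}$, so \eqref{eq:time} is $O(n)$ even for $\eta=2^{-n}$. This matches the lower bound up to a constant. In this regime, $O(n)$ public messages sent in sequence achieve the same targets in $\Y$ as $n$ personal messages sent at once.

\section{Numerical example}\label{sec:example}

We evaluate the conditions on two networks for which all quantities can be computed by hand.

First, take a path of three agents with $w_{12}=0.15$ and $w_{23}=0.4$. Since $w_{12}$, $w_{23}$, and $w_{13}=0$ are distinct, $W$ is prime. Its eigenvalues are $0.1$, $0.8$, and $1$, so $a^\ast=5/6$. For $a=0.5$ and large $\alpha$, Theorem~\ref{thm:main} shows that every non-consensus state can be steered exactly to, for instance, $(0.9,0.55,0.7)$. For $a\ge5/6$, states close to consensus synchronize under all broadcasts. If the two edge weights are made equal, the end agents can no longer be separated once they agree.

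Second, take $W=I-\mathcal{L}/8$, where $\mathcal{L}$ is the Laplacian of the path with $n$ agents. The self-weights are at least $3/4$, so Theorem~\ref{thm:time} applies for $a<2/3$. The eigenvalues are $\frac34+\frac14z_k$ for $k=0,\dots,n-1$, where $z_k=\cos(\pi k/n)$. The Chebyshev points $z_0,\dots,z_n$ satisfy $\prod_{k\ne j}|z_j-z_k|\ge n2^{1-n}$. Hence $\Delta\ge8^{-n}$, and $\ell\le1+\log2$. For $a=0.5$, one fixed sensitivity therefore works for all $n$. With probability at least $1-2^{-n}$ over the initial state, every profile in $[0.51,0.99]^n$ is reachable in $O(n)$ rounds.

\section{Conclusion}\label{sec:conclusion}

We studied when a broadcast can replace personal recommendations among identical agents with Gaussian confirmation bias. Under strong bias, all targets in $\Y$ are reachable from all non-consensus states exactly when the network is prime and $a<a^\ast$. Under the conditions of Theorem~\ref{thm:time}, the required bias is independent of the population size. In this model, forbidding personalization therefore does not by itself prevent individual steering.

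The constructions use exact knowledge of the system and its initial state, and they rely on instability, so no robustness to noise is claimed. The target is attained at one time and is in general not maintained. Open problems include explicit bounds on $\alpha_0$ in Theorem~\ref{thm:main}, the effect of noise, and heterogeneous sensitivities.

\appendices
\section{Properties of the nonlinear function}

\begin{lemma}[Slope Inequality]\label{lem:identity}
For all $\xi,u\in\R$,
\[
(\psi_x(\xi,u)-1)^2\le1+2\alpha\big(\xi^2-\psi(\xi,u)^2\big),
\]
and the inequality is strict if $u\ne\xi$.
\end{lemma}
\begin{proof}
Put $s=u-\xi$ and $E=e^{\alpha s^2}$. Then $\xi=\psi E-s$ and $\psi_x=2\alpha s\psi$. The right side minus the left side equals
\[
2\alpha\big(\psi(E-1)-s\big)^2+4\alpha\psi^2(E-1-\alpha s^2).
\]
Both terms are nonnegative. For $s\ne0$, the second is positive if $\psi\ne0$, and the first is positive if $\psi=0$.
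\end{proof}

The next lemma applies the greedy input of \cite{source} to a consensus, with a modified last round.

\begin{lemma}[Moving a Consensus]\label{lem:ramp}
Let $v\in(0,1)$. For all $\alpha\ge\alpha_1(v)$, there is a finite sequence of inputs in $(0,1)$, independent of $n$ and $W$, that steers $0$ to $v\1$ with $\psi_x\ge e^{-1/2}$ in every round.
\end{lemma}
\begin{proof}
Put $r=1/\sqrt{2\alpha}$, and take $\alpha$ so large that $v+r<\min\{1,ve^{1/2}\}$. For $\xi\in[0,v]$, let $u_0(\xi)\in(\xi,\xi+r]$ solve $2\alpha u(u-\xi)=1$. For $u\in[u_0(\xi),\xi+r]$,
\[
\psi_x=2\alpha u(u-\xi)e^{-\alpha(u-\xi)^2}\ge e^{-1/2}.
\]
Since $\psi_u>0$ on $[\xi,u_0(\xi))$, we have $\psi(\xi,u_0(\xi))>\xi$. By compactness, this input raises the consensus by at least a fixed positive amount on $[0,v]$. Use it until the next value would be at least $v$. In that round, the input $\xi+r$ would give a value below $v$, so an intermediate input gives exactly $v$.
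\end{proof}

The last lemma uses the maximal-rank argument that is standard for discrete-time accessibility \cite{jakubczyk}.

\begin{lemma}[Accessibility]\label{lem:access}
Let $W$ be prime, $Px\ne0$, $v\in(0,1)$, and $\alpha\ge\alpha_1(v)$. Then $\Reach(x)$ has interior points arbitrarily close to $v\1$.
\end{lemma}
\begin{proof}
We say \emph{generic} for all but finitely many $u\in(-1,1)$. For distinct $\xi$, the entire functions
\[
u\mapsto\psi(\xi,u)=ue^{-\alpha u^2}e^{-\alpha\xi^2}e^{2\alpha\xi u}
\]
are linearly independent and vanish at $u=0$. Hence a generic input keeps the distinct entries of any given state distinct.

\emph{Step 1: Separating the agents.} Choose $y\in\Reach(x)$ with the largest number of distinct entries. Let $V$ be the space of vectors that are constant on its level sets. For generic $u$, maximality implies that $F_u(y)$ has the same level sets as $y$. Since $\psi(y,u)\in V$, this gives $Wy\in V$.

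The same argument applies to $F_u(y)$. Thus $WF_u(y)\in V$ for generic $u$, and by continuity for all $u\in[-1,1]$. Subtracting the value at $u=0$ gives $W\psi(y,u)\in V$. By linear independence, the vectors $\psi(y,u)$ span $V$. So $WV\subseteq V$. As $W$ is prime and $Py\ne0$, all entries of $y$ are distinct.

\emph{Step 2: Reaching an open set.} For a state $z$, put $D=b\,\mathrm{diag}(\psi_x(z,u))$ and $J=DF_u(z)=aW+D$. Then $b\psi_u(z,u)=Df(u)$, where
\[
f_k(u)=-1+\frac1{2\alpha u(u-z_k)}.
\]
Continue these functions to $u=\mathrm{i}s$ and let $s\to\infty$. Then $\|D^{-1}\|=O(e^{-\alpha s^2})$, so $J$ is invertible for large $s$ and
\begin{equation}
bJ^{-1}\psi_u=(I+aD^{-1}W)^{-1}f=f+O(e^{-\alpha s^2}).\label{eq:asym}
\end{equation}
In particular, $\det J$ is a nonzero entire function of $u$. Hence, at every state, $J$ is invertible for generic $u$.

Consider the finite input sequences in $(-1,1)$ that lead from $y$ to a state $z$ with distinct entries. Choose one for which the derivative of the endpoint with respect to the inputs has maximal rank, and let $\T$ be its image. Appending a generic input keeps the entries distinct and gives the image $J(\T+\vspan{J^{-1}\psi_u})$. By maximality, $J^{-1}\psi_u\in\T$.

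Let $c\perp\T$. The meromorphic function $c^\top J^{-1}\psi_u$ then vanishes identically. By \eqref{eq:asym}, the rational function $c^\top f$ decays faster than every power along the imaginary axis, so it is zero. The residue of $u\,c^\top f(u)$ at $z_k$ is $c_k/(2\alpha)$, and hence $c=0$. Thus $\T=\R^n$, and $z$ is an interior point of $\Reach(x)$.

\emph{Step 3: Moving the open set.} Sufficiently many zero inputs, followed by the inputs of Lemma~\ref{lem:ramp}, bring $z$ arbitrarily close to $v\1$. Perturb these inputs slightly, one after another, so that every Jacobian along the trajectory is invertible. The resulting map is a local diffeomorphism at $z$, so it sends $z$ to an interior point of $\Reach(x)$.
\end{proof}

\end{document}
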